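\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sR}{\mathscr{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\title{\bf Attack-Resilient Observer with Measurement-Driven Prior Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
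A \emph{support prior} labels each measurement of a cyber-physical system as safe or attacked, and is often wrong. Pruning it by confidence values alone leaves a bounded number of measurements, unless some labels are nearly certain. This paper asks how much can be kept if the pruning rule also reads the measurements. We consider $N$ noise-free linear measurements of an $n$-dimensional state, $k$ of them attacked. The matrix, the attack support and the attack values are arbitrary. Each label is correct with a known probability of at least $(1+\gamma)/2$, and the label errors are independent of each other and of the attack. For any $\delta\in(0,1]$, a randomized polynomial-time rule returns a consistent set of measurements and discards, in expectation, at most $\delta k+O\big(n\log^2(2n)\log^2(2N/\gamma)/(\gamma\delta)^4\big)$ safe ones. Suppose that the safe measurements still determine the state after the deletion of any fewer than $\beta N$ of them. Then, for fixed $\beta$, $\gamma$ and reliability level, order $n\log^4(2n)$ measurements suffice for a weighted $\ell_1$ observer to recover the state exactly. For rows in general position this covers every fixed attack percentage below $100\%$, with no restricted isometry or conditioning hypothesis. The dependence on $n$ is optimal up to logarithmic factors, and without the prior the same pruning task is NP-hard.
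\end{abstract}

\section*{NOTATION}
Vectors are bold, matrices are capitals, $[N]=\{1,\dots,N\}$, and logarithms are natural. For $\sR\subseteq[N]$, $H_\sR$ and $\bb y_\sR$ consist of the rows indexed by $\sR$, and $\sR^c=[N]\setminus\sR$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The extreme singular values of a matrix are $\underline\sigma(\cdot)$ and $\overline\sigma(\cdot)$. Polynomial time means polynomial in the bit length of a rational input.

\section{INTRODUCTION}
The state estimator of a cyber-physical system (CPS) relies on sensors that may be subject to a false data injection attack. From the measurements alone, no estimator tolerates arbitrary attacks on half of the nodes \cite{fawzi}. Computation is an obstacle well before that point. The $\ell_1$ decoder needs a hypothesis on the observation matrix, such as the restricted isometry property (RIP). For general matrices, finding a large consistent set of measurements is hard even at small attack percentages \cite{gr,hm}.

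One remedy is a \emph{support prior}, supplied by an attack localization algorithm \cite{zama}. Zheng and Anubi \cite{za} model its errors as independent Bernoulli variables with known parameters. They prune the prior until, with probability at least $\eta$, every retained node is safe. They then analyze a weighted $\ell_1$ observer under an RIP condition. The relation between the precision of a prior and the weighted $\ell_1$ error is developed further in \cite{zad}.

The pruning rule of \cite{za} does not look at the measurements. If every label has accuracy $p<1$, it keeps at most $\log(1/\eta)/\log(1/p)$ nodes, however many are available. For $p=0.6$ and $\eta=1/2$ this is a single node. Yet the safe nodes all agree with one state, so each weak label carries information about the others. This suggests the following question.
\begin{quote}
\emph{Can an efficient rule that reads the measurements prune a weak prior to perfect precision and still keep almost all safe nodes, with no analytic hypothesis on the matrix or the attack?}
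\end{quote}

We show that it can, for noise-free measurements and a prior whose errors are independent and unseen by the attacker. Let $N$, $n$ and $k$ be the numbers of nodes, states and attacked nodes. Let the known label accuracies be at least $(1+\gamma)/2$, and let $\delta\in(0,1]$. We give two rules, both of which delete nodes until the rest are consistent.
\begin{itemize}
\item A deterministic rank-one recursion loses at most $\delta k+O(n\log(2N\kappa)/(\delta\gamma^2))$ safe nodes at any fixed reliability (Theorem~\ref{thm:rec}). Here $1/\kappa$ is the smallest relative size of an injection.
\item A randomized rule loses at most $\delta k+O(n\log^2(2n)\log^2(2N/\gamma)/(\gamma\delta)^4)$ safe nodes in expectation (Theorem~\ref{thm:main}). This is the main result. The bound involves no magnitude or condition number, which matters because the attacker controls $\kappa$.
\end{itemize}
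If the safe nodes remain observable after such a loss, the pruned prior has precision one and the observer is exact (Theorem~\ref{thm:obs}).

The closest results we know of are in learning theory. Without a prior, exact regression is possible in polynomial time from $\tilde O(n^3)$ samples when the corruptible nodes are a \emph{random} minority \cite{dpt}. Far more corruption is tolerated for well-conditioned random designs with independent symmetric errors \cite{cs}. Neither model allows an adversarial support. With a prior, the condition ``node $i$ is safe'' is a halfspace in the $\binom{n+2}{2}$ quadratic monomials of the data of that node. The noise-tolerant halfspace learners of \cite{bfkv,dkt} therefore classify most nodes correctly, given polynomially many. However, a guarantee for general halfspaces in that dimension needs at least order $n^2$ examples, whereas our bound is nearly linear in $n$. Independent weak predictions have also been used against the hardness of cut problems \cite{cdglp}.

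Several of our tools are borrowed. Unbiased correction of noisy labels is standard \cite{ndrt}, and the first rule uses a volume argument in the spirit of the ellipsoid method. The second combines Forster-type reweighting \cite{forster,clmmps,dkt}, quantum entropy scores \cite{dhl} and randomized response \cite{warner}. Its difficulty is that the same labels are reused in up to $N$ adaptive rounds. We control the resulting bias by a privacy argument, as in adaptive data analysis \cite{dfhprr}. As in private set cover \cite{glmrt}, the information leaked about a node is charged to its probability of being deleted. Lemma~\ref{lem:sign} is the matrix inequality that makes this charging possible here.

Section~\ref{sec:model} sets up the models. Section~\ref{sec:design} presents the two rules and the observer. Section~\ref{sec:limits} gives examples that limit what any rule can do, and Section~\ref{sec:concl} concludes.

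\section{MODEL DEVELOPMENT}\label{sec:model}

\subsection{Dynamical Model}
As in \cite{za}, the plant is $\bb x_{t+1}=A\bb x_t$, $\bb y_t=C\bb x_t+\bb e_t$, with $n$ states and $m$ sensors. Stacking $T$ consecutive outputs gives
\begin{equation}\label{eq:model}
\bb y=H\bb x^\star+\bb e,\qquad H\in\mathbb R^{N\times n},\quad N=Tm\ge n,
\end{equation}
where $H$ has blocks $CA^{T-1},\dots,CA,C$. Each row is a \emph{node}. The block structure is not used below, so $H$ may be any matrix. Zero rows say nothing about the state and are assumed to have been dropped. With $\bb h_i^\top$ the $i$th row, put
\begin{equation}\label{eq:lift}
\bb v_i=\begin{bmatrix}\bb h_i\\ y_i\end{bmatrix}\ne\bb 0,\qquad
\bb w=\begin{bmatrix}-\bb x^\star\\ 1\end{bmatrix},\qquad\text{so that}\quad \bb v_i^\top\bb w=e_i .
\end{equation}
The defender knows the $\bb v_i$ but not $\bb w$.

\subsection{Threat Model}
Let $\sT=\{i:e_i\neq0\}$ and $k=|\sT|$. The nodes in $\sT^c$ are \emph{safe}.

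\begin{assumption}\label{as:attack}
The attack $\bb e$ may depend arbitrarily on $H$, $\bb x^\star$, the accuracies of the prior and the defender's algorithm. It is fixed before the errors of the prior and the defender's random numbers are drawn.
\end{assumption}

\begin{definition}[Observability margin]
The margin of the safe nodes is $d=\min_{\bb z\neq\bb 0}\|H_{\sT^c}\bb z\|_0$.
\end{definition}

Thus $d$ is the least number of safe nodes whose deletion leaves safe rows of rank below $n$. If every $n$ rows of $H$ are independent, then $d\ge N-k-n+1$.

\subsection{Prior Model}
Let $q_i=1$ for safe nodes and $q_i=0$ for attacked ones. The prior is a vector $\hat{\bb q}\in\{0,1\}^N$.

\begin{assumption}\label{as:prior}
The events $\{\hat q_i=q_i\}$ are independent. Their probabilities $p_i$ are known and satisfy $p_i\ge(1+\gamma)/2$, where $\gamma\in(0,1]$.
\end{assumption}

Both rules use the prior through the \emph{scores}
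\begin{equation}\label{eq:score}
s_i=\frac{\hat q_i-(1-p_i)}{2p_i-1},\qquad\text{which satisfy}\quad
\E s_i=q_i,\quad |s_i|\le\frac1\gamma,\quad |s_i-q_i|\le\frac1\gamma .
\end{equation}

\begin{remark}
The observer of \cite{za} gives weight $1$ to trusted nodes and $\omega\in[0,1]$ to the others. When all $p_i=p<1$, the scores are proportional to weights of this form with the negative value $\omega=-(1-p)/p$. This is the value at which attacked nodes cancel in expectation.
\end{remark}

\begin{definition}[Pruning rule, loss]
A set $\sR\subseteq[N]$ is \emph{consistent} if $\bb y_\sR=H_\sR\bb x$ for some $\bb x$. The empty set is consistent. A \emph{pruning rule} maps $H$, $\bb y$, $\hat{\bb q}$ and the $p_i$ to a consistent set $\sR$. Its \emph{loss} is $L=|\sT^c\setminus\sR|$. The \emph{precision} of a nonempty $\sR$ is $\mathsf{PPV}=|\sR\cap\sT^c|/|\sR|$.
\end{definition}

Unlike in \cite{za}, $\sR$ may contain nodes that the prior labeled as attacked. Note that every inconsistent set contains an attacked node.

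\section{RESILIENT OBSERVER DESIGN}\label{sec:design}
We first bound the loss of the two rules and then turn small loss into exact recovery. Throughout, $\delta\in(0,1]$ is a design parameter.

\subsection{Recursive Prior Pruning}
Let $\bb u_i=\bb v_i/\|\bb v_i\|$ and $\mu=\delta\gamma^2/4$.

\begin{algo}\label{alg:rec}
Start from $\sR=[N]$ and $B=I_{n+1}$. While $\sR$ is inconsistent, let $j$ be the first index in $\sR$ that maximizes $g_j=\bb u_j^\top B^{-1}\bb u_j$, and set
\[
B\leftarrow B+\frac{\mu s_j}{g_j}\,\bb u_j\bb u_j^\top,\qquad \sR\leftarrow\sR\setminus\{j\}.
\]
Return $\sR$.
\end{algo}

This takes $O(N^2n)$ arithmetic operations. The Sherman--Morrison formula produces the whole deletion order at that cost, and Gaussian elimination then finds its longest consistent tail.

\begin{theorem}\label{thm:rec}
Let Assumptions \ref{as:attack} and \ref{as:prior} hold. Let $\kappa=\max_{i\in\sT}\|\bb v_i\|\|\bb w\|/|e_i|$, with $\kappa=1$ if $k=0$. For every $\eta\in(0,1)$, with probability at least $\eta$, the loss of Algorithm~\ref{alg:rec} satisfies
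\begin{equation}\label{eq:recloss}
L\le\delta k+\frac{8(n+2)}{\delta\gamma^2}\log\frac{2N\kappa^2}{1-\eta}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau\le N$ be the number of deletions. Let $B_t$ be the matrix and $L_t$ the number of safe nodes deleted after $t$ of them. All processes are stopped at $\tau$. The node $j$ chosen at step $t$ is determined by the scores of the nodes deleted earlier. Given those scores, $s_j$ therefore has its original law.

The update can be written as $B_t=B_{t-1}^{1/2}(I+\mu s_j\bb z\bb z^\top)B_{t-1}^{1/2}$ with $\|\bb z\|=1$, and $|\mu s_j|\le1/4$. Hence $B_t\succ0$ and $\det B_t=(1+\mu s_j)\det B_{t-1}$. With $\bar{\bb w}=\bb w/\|\bb w\|$, define
\[
X_t=\bar{\bb w}^\top B_t\bar{\bb w},\qquad Y_t=\frac{\exp\big(\mu(L_t-\delta t/2)\big)}{\det B_t}.
\]
The increment of $X_t$ is $\mu s_j(\bb u_j^\top\bar{\bb w})^2/g_j$. It vanishes if $j$ is safe, by \eqref{eq:lift}, and has conditional mean zero if $j$ is attacked, by \eqref{eq:score}. So $X_t$ is a positive martingale. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we also have, conditionally,
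\[
\E(1+\mu s_j)^{-1}\le1-\mu q_j+2\mu^2/\gamma^2\le e^{-\mu(q_j-\delta/2)} .
\]
So $Y_t$ is a positive supermartingale. Both processes start at $1$. Put $\zeta=(1-\eta)/2$. By Ville's maximal inequality, with probability at least $\eta$ both stay below $1/\zeta$. We work on this event.

Before each deletion, $\sR$ contains an attacked node $i$. The Cauchy--Schwarz inequality and the choice of $j$ give
\[
\kappa^{-2}\le(\bb u_i^\top\bar{\bb w})^2\le g_iX_{t-1}\le g_j/\zeta .
\]
Each step thus raises $\tr B$ by at most $\kappa^2/(4\zeta)$. Since $N\kappa^2/\zeta\ge2$, the inequality of arithmetic and geometric means yields
\[
\det B_\tau\le\Big(1+\frac{N\kappa^2}{4(n+1)\zeta}\Big)^{n+1}\le(N\kappa^2/\zeta)^{n+1}.
\]
Now $Y_\tau\le1/\zeta$ implies $\mu(L-\delta\tau/2)\le(n+2)\log(N\kappa^2/\zeta)$. Finally $\tau\le L+k$, so $L-\delta\tau/2\ge(L-\delta k)/2$, and \eqref{eq:recloss} follows.
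\end{proof}

\subsection{Scale-Free Prior Pruning}
One extremely small injection makes \eqref{eq:recloss} vacuous. The second rule removes $\kappa$ by rescaling the remaining nodes before every deletion. Write $\rk\sR$ for the dimension of the span of $\{\bb v_i:i\in\sR\}$. The next lemma is a variant of known reweighting results \cite{forster,clmmps,dkt}.

\begin{lemma}\label{lem:frame}
Let $\lambda\ge1$ be an integer and $\sR\subseteq[N]$. A deterministic polynomial-time procedure, which does not read the prior, finds $\sR'\subseteq\sR$ and weights $\theta_i>0$, $i\in\sR'$, with the following properties.
\begin{enumerate}
\item[(a)] $|\sR\setminus\sR'|\le\lambda(\rk\sR-\rk\sR')$.
\item[(b)] Regard $S=\sum_{i\in\sR'}\theta_i\bb v_i\bb v_i^\top$ as an operator on $V=\operatorname{span}\{\bb v_i:i\in\sR'\}$. Then the vectors $\bb a_i=\sqrt{\theta_i}\,S^{-1/2}\bb v_i$ satisfy $\sum_{i\in\sR'}\bb a_i\bb a_i^\top=I_V$ and $\|\bb a_i\|^2\le2/\lambda$.
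\end{enumerate}
\end{lemma}

\begin{proof}
By Edmonds' base packing theorem, $\sR$ contains $\lambda$ disjoint bases of its span unless some $\mathscr F\subseteq\sR$ has $|\sR\setminus\mathscr F|<\lambda(\rk\sR-\rk\mathscr F)$. The matroid union algorithm finds the bases or such a set in polynomial time \cite[Ch.~42]{schrijver}. While such a set exists, replace $\sR$ by it. The rank drops each time, and the final set $\sR'$ satisfies (a). If $\sR'$ is empty we are done. Otherwise it contains disjoint bases $\mathscr I_1,\dots,\mathscr I_\lambda$, so $\lambda\le N$. Let $G_1,\dots,G_\lambda>0$ be their Gram determinants.

The identity in (b) holds for any positive weights. Start with all $\theta_i=1$, and halve $\theta_i$ whenever $\|\bb a_i\|^2>2/\lambda$, one index at a time. A halving multiplies $\det S$ by $1-\|\bb a_i\|^2/2\le e^{-1/\lambda}$. It therefore lowers
\[
\Phi=\log\det S-\frac1\lambda\sum_{i\in\sR'}\log\theta_i
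\]
by at least $(1-\log2)/\lambda$. On the other hand, $\det S\ge G_l\prod_{i\in\mathscr I_l}\theta_i$ for each $l$. Averaging the logarithms and using $\theta_i\le1$ gives $\Phi\ge\lambda^{-1}\sum_l\log G_l$. This bound and the initial value of $\Phi$ have absolute value polynomial in the input length, so the number of halvings is polynomial.
\end{proof}

Fix the parameters
\begin{equation}\label{eq:par}
\alpha=\frac{\gamma\delta}{16},\quad
r=1+\Big\lceil\frac1\alpha\log\frac{16N^2}{\gamma}\Big\rceil,\quad
\varepsilon=\frac{\gamma}{4r},\quad
b=\Big\lceil\frac{4(2+\log(n+1))}{\varepsilon\delta}\Big\rceil,\quad
\lambda=4b^2 .
\end{equation}
Given the vectors $\bb a_i$ of Lemma~\ref{lem:frame} and real numbers $z_i$, define on $V$
\[
Z=\sum_i z_i\bb a_i\bb a_i^\top,\qquad Q=\frac{e^{-bZ}}{\tr e^{-bZ}},\qquad \pi_j(\bb z)=\bb a_j^\top Q\bb a_j .
\]
The $\pi_j(\bb z)$ are positive and sum to one.

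\begin{algo}\label{alg:free}
Start from $\sR=[N]$ and repeat the following steps.
\begin{enumerate}
\item Replace $\sR$ by the set $\sR'$ of Lemma~\ref{lem:frame}, and form its vectors $\bb a_i$. If $\sR$ is consistent, return it.
\item Draw fresh independent signs $z_i\in\{-1,1\}$, $i\in\sR$, with means $\varepsilon s_i$.
\item Draw $j\in\sR$ with probability $\pi_j(\bb z)$ and delete it from $\sR$.
\end{enumerate}
\end{algo}

Step 2 is possible because $|\varepsilon s_i|\le1/(4r)$. We call an execution of steps 2 and 3 a \emph{round}.

The idea is that, if $\sR$ were independent of the prior, the mean of $Z$ would be $\varepsilon\sum_{i\text{ safe}}\bb a_i\bb a_i^\top$. This matrix has a null direction that only attacked nodes see, and $Q$ favors such directions. In fact $\sR$ depends on the prior, and the next two lemmas control this dependence. The first bounds the effect of a sign on the whole draw by the probability of drawing its own node.

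\begin{lemma}\label{lem:sign}
Fix $i\in\sR$ and all signs other than $z_i$. Let $\pi^\pm$ be the distribution $\pi(\bb z)$ at $z_i=\pm1$. Then
\begin{equation}\label{eq:sign}
\pi_i^--\pi_i^+\le\frac{\pi_i^-}{b},\qquad\qquad
\sum_{j\in\sR}\frac{(\pi_j^+-\pi_j^-)^2}{\pi_j^++\pi_j^-}\le\pi_i^- .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bb a=\bb a_i$, so that $\|\bb a\|^2\le1/(2b^2)$. Let $z_i$ vary in $[-1,1]$, and put $K=-bZ$ and $f=\tr e^K$. Then $f'=-b\,\bb a^\top e^K\bb a$, so $\pi_i=-f'/(bf)$. For $u\in[0,1]$, Jensen's inequality in an eigenbasis of $K$ gives $\bb a^\top e^{uK}\bb a\le\|\bb a\|^{2(1-u)}(\bb a^\top e^K\bb a)^u$. By Duhamel's formula,
\[
f''=b^2\int_0^1(\bb a^\top e^{uK}\bb a)(\bb a^\top e^{(1-u)K}\bb a)\,du\le b^2\|\bb a\|^2\,\bb a^\top e^K\bb a\le\tfrac12f\pi_i .
\]
Hence $-\pi_i'\le f''/(bf)\le\pi_i/(2b)$. Integrating gives $\pi_i^+\ge e^{-1/b}\pi_i^-$, which implies the first inequality.

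Let $Q^\pm$ be the two values of $Q$. Then $\log Q^+-\log Q^-$ equals $-2b\,\bb a\bb a^\top$ plus a multiple of the identity. Since $\tr Q^\pm=1$,
\[
\tr\big[(Q^+-Q^-)(\log Q^+-\log Q^-)\big]=2b(\pi_i^--\pi_i^+)\le2\pi_i^- .
\]
Quantum relative entropy does not increase under a measurement \cite{lindblad}. As $\sum_j\bb a_j\bb a_j^\top=I_V$, this means that
\[
\sum_j\pi_j^+\log\frac{\pi_j^+}{\pi_j^-}\le\tr\big[Q^+(\log Q^+-\log Q^-)\big],
\]
and likewise with $+$ and $-$ exchanged. Adding the two gives $\sum_j(\pi_j^+-\pi_j^-)\log(\pi_j^+/\pi_j^-)\le2\pi_i^-$. The second inequality now follows from $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$.
\end{proof}

Let $\bar\pi^\pm$ be the averages of $\pi^\pm$ over the signs other than $z_i$. They also satisfy \eqref{eq:sign}, because $(x-y)^2/(x+y)$ is jointly convex for $x,y>0$. They depend on $\sR$ and on the other scores, but not on $s_i$.

The \emph{history} of a run is the sequence of nodes drawn in step 3. For fixed $H$ and $\bb y$, it determines all the sets $\sR$ and weights $\theta_i$ of the run.

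\begin{lemma}\label{lem:bias}
Let Assumptions \ref{as:attack} and \ref{as:prior} hold, and let $\phi$ be a function of the history with $0\le\phi\le N$. Then, for every node $i$,
\[
\big|\E[(s_i-q_i)\phi]\big|\le\frac\delta8\,\E\phi+\frac1{4N}.
\]
\end{lemma}

\begin{proof}
Condition on the vector $\bb s$ of all scores, and put $c=\varepsilon s_i$, so that $|c|\le1/(4r)$. In a round with $i\in\sR$, define
\[
\nu_j=\frac{\bar\pi_j^++\bar\pi_j^-}{2},\qquad \Delta_j=\frac{\bar\pi_j^+-\bar\pi_j^-}{\bar\pi_j^++\bar\pi_j^-}\in[-1,1].
\]
Given the earlier draws, node $j$ is drawn with probability $\nu_j(1+c\Delta_j)$. Since $\bar\pi^\pm$ are probability vectors satisfying \eqref{eq:sign},
\begin{equation}\label{eq:charge}
\sum_j\nu_j\Delta_j=0,\qquad \sum_j\nu_j\Delta_j^2\le\tfrac12\bar\pi_i^-\le\nu_i .
\end{equation}
In a round with $i\notin\sR$, set all $\Delta_j=0$.

Let $\E^0$ denote expectation over the history when $z_i$ is replaced by a fair sign in every round. This law does not depend on $s_i$. The true conditional law of the first $t$ draws has density $\Lambda_t$ with respect to it, where $\Lambda_t$ is the product of the factors $1+c\Delta_j$ of those draws. Let $\Lambda$ be the final value.

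We claim that $\E^0\Lambda^\ell\le2$ for $\ell=\pm r$. Since $r\ge2$ and $(1-\frac1{4r})^{-2r}\le\frac{16}9$, convexity and Taylor's theorem give
\[
\tfrac34\le1+\ell x\le(1+x)^\ell\le1+\ell x+2r^2x^2\qquad\text{for }|x|\le\tfrac1{4r}.
\]
Let $M_t=\Lambda_t^\ell$ if $i$ is among the first $t$ draws, and $M_t=2\Lambda_t^\ell$ otherwise. A round with $i\notin\sR$ leaves $M_t$ unchanged. In a round with $i\in\sR$, \eqref{eq:charge} gives
\[
\frac{\E^0[M_{t+1}\mid\text{first $t$ draws}]}{\Lambda_t^\ell}
=2\sum_j\nu_j(1+c\Delta_j)^\ell-\nu_i(1+c\Delta_i)^\ell
\le2+\frac{\nu_i}4-\frac{3\nu_i}4\le2 .
\]
So $M_t$ is a supermartingale with $M_0=2$. There are at most $N$ rounds and $\Lambda_t^\ell\le M_t$, which proves the claim.

Considering separately the cases $|\log\Lambda|\le\alpha$, $\Lambda>e^\alpha$ and $\Lambda<e^{-\alpha}$, we have
\[
|\Lambda-1|\le2\alpha\Lambda+e^{-(r-1)\alpha}(\Lambda^r+\Lambda^{-r}).
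\]
Multiply by $\phi$ and apply $\E^0$. Since $\E^0[\Lambda\phi]=\E[\phi\mid\bb s]$, the claim and \eqref{eq:par} give
\[
\big|\E[\phi\mid\bb s]-\E^0\phi\big|\le2\alpha\,\E[\phi\mid\bb s]+\frac{\gamma}{4N}.
\]
The quantity $\E^0\phi$ is a function of the other scores, so $\E[(s_i-q_i)\E^0\phi]=0$. The lemma follows from $|s_i-q_i|\le1/\gamma$ and $2\alpha/\gamma=\delta/8$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:attack} and \ref{as:prior} hold. For every $H$, $\bb x^\star$ and $\bb e$ in \eqref{eq:model}, Algorithm~\ref{alg:free} returns a consistent set with
\begin{equation}\label{eq:mainloss}
\E L\le\delta k+c_0\,\frac{n\log^2(2n)\log^2(2N/\gamma)}{(\gamma\delta)^4},
\end{equation}
where $c_0$ is an absolute constant. It can be implemented in polynomial time with the same guarantee.
\end{theorem}

\begin{proof}
Consider one round, and condition on $\bb s$ and on the earlier draws. The set $\sR$ is inconsistent, so it contains an attacked node. The orthogonal projection $\bb w_V$ of $\bb w$ onto $V$ is therefore nonzero. Let $\hat{\bb w}$ be the unit vector along $S^{1/2}\bb w_V$. By \eqref{eq:lift},
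\[
\chi_i:=(\bb a_i^\top\hat{\bb w})^2=\frac{\theta_ie_i^2}{\sum_{l\in\sR}\theta_le_l^2}\qquad(i\in\sR).
\]
Set $\chi_i=0$ outside $\sR$. Then $(\chi_i)$ is a probability vector supported on attacked nodes.

Let $j$ be the node drawn. We have $-\tr(Q\log Q)\le\log(n+1)$ and $\tr e^{-bZ}\ge e^{-b\hat{\bb w}^\top Z\hat{\bb w}}$. Hence
\[
\E[z_j\mid\bb z]=\tr(QZ)=\frac{-\tr(Q\log Q)-\log\tr e^{-bZ}}{b}\le\sum_iz_i\chi_i+\frac{\log(n+1)}b .
\]
Next, for $i\in\sR$ put $c_i=\varepsilon s_i$. The first inequality in \eqref{eq:sign} gives
\[
\E\big[(c_i-z_i)\mathbf 1_{\{j=i\}}\big]=\frac{1-c_i^2}{2}(\bar\pi_i^--\bar\pi_i^+)\le\frac2b\cdot\frac{1-c_i}{2}\,\bar\pi_i^-\le\frac2b\,\Pr\{j=i\}.
\]
Summing over $i$ yields $\varepsilon\,\E s_j\le\E z_j+2/b$. Combining the two estimates with the choice of $b$, we obtain, still conditionally,
\begin{equation}\label{eq:round}
\E s_j\le\sum_is_i\chi_i+\frac\delta4 .
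\end{equation}

Let $\tau\le N$ be the number of rounds. Let $\phi_i$ indicate that node $i$ is drawn in some round, and let $\psi_i$ be the sum of $\chi_i$ over all rounds. These are functions of the history with values in $[0,N]$. They satisfy $\sum_i\phi_i=\sum_i\psi_i=\tau$ and $q_i\psi_i=0$. Whether a round takes place is determined by the earlier draws. We may therefore sum \eqref{eq:round} over the rounds and remove the conditioning:
\[
\E\sum_is_i\phi_i\le\E\sum_i(s_i-q_i)\psi_i+\frac\delta4\,\E\tau .
\]
Let $L'=\sum_iq_i\phi_i$ be the number of safe nodes drawn. Applying Lemma~\ref{lem:bias} to every $\phi_i$ and every $\psi_i$,
\[
\E L'\le\sum_i\E[(s_i-q_i)(\psi_i-\phi_i)]+\frac\delta4\,\E\tau\le\frac\delta2\,\E\tau+\frac12 .
\]
Since $\tau\le k+L'$ and $\delta\le1$, it follows that $\E L'\le\delta k+1$.

The rank of $\sR$ never increases. By Lemma~\ref{lem:frame}(a), all executions of step 1 together delete at most $\lambda(n+1)$ nodes. Thus $\E L\le\delta k+1+\lambda(n+1)$, and \eqref{eq:par} gives \eqref{eq:mainloss}.

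It remains to bound the running time. If $\lambda>N$, step 1 returns the empty set at once. Otherwise $bZ$ has operator norm at most $b\le\sqrt N$. For rational data,
\[
\bb a_j^\top e^{-bZ}\bb a_j=\theta_j\bb v_j^\top\exp\Big(-bS^{\dagger}\sum_iz_i\theta_i\bb v_i\bb v_i^\top\Big)S^{\dagger}\bb v_j ,
\]
where the pseudoinverse $S^\dagger$ is rational. Truncating the exponential series, each round can be sampled in polynomial time to within $N^{-2}$ in total variation. This changes $\E L$ by at most $1$, which is absorbed in $c_0$.
\end{proof}

\subsection{Weighted $\ell_1$ Observer}
Given the pruned set $\sR$ and a weight $\omega\ge0$, the observer of \cite{za} is
\begin{equation}\label{eq:obs}
\underset{\bb x\in\mathbb R^n}{\textsf{Minimize}}\quad\|\bb y_\sR-H_\sR\bb x\|_1+\omega\|\bb y_{\sR^c}-H_{\sR^c}\bb x\|_1 .
\end{equation}
We say that the pruning \emph{succeeds} if $\mathsf{PPV}=1$, $H_\sR$ has rank $n$, and $\bb x^\star$ is the unique solution of \eqref{eq:obs} for every $0\le\omega<\underline\sigma(H_\sR)/(\sqrt N\,\overline\sigma(H))$. The defender can compute this range, and it contains $\omega=0$.

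\begin{theorem}\label{thm:obs}
Let Assumptions \ref{as:attack} and \ref{as:prior} hold, and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $d$ exceeds the right side of \eqref{eq:recloss}, Algorithm~\ref{alg:rec} succeeds with probability at least $\eta$.
\item[(b)] For every $\beta\in(0,1]$ there is a constant $c_1=c_1(\beta,\gamma,\eta)$ with the following property. If
\[
d\ge\beta N\qquad\text{and}\qquad N\ge c_1n\log^4(2n),
\]
then Algorithm~\ref{alg:free} with $\delta=\beta(1-\eta)/2$ succeeds with probability at least $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that any consistent $\sR$ with $L<d$ succeeds. By the definition of $d$, the matrix $H_{\sR\cap\sT^c}$ has rank $n$. If $\bb y_\sR=H_\sR\bb x$, then $H_{\sR\cap\sT^c}(\bb x-\bb x^\star)=\bb 0$. Hence $\bb x=\bb x^\star$ and $\bb e_\sR=\bb 0$, that is, $\mathsf{PPV}=1$. Moving from $\bb x^\star$ to $\bb x^\star+\bb z$ with $\bb z\ne\bb 0$ raises the cost in \eqref{eq:obs} by at least
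\[
\|H_\sR\bb z\|_1-\omega\|H_{\sR^c}\bb z\|_1\ge\big(\underline\sigma(H_\sR)-\omega\sqrt N\,\overline\sigma(H)\big)\|\bb z\|>0 .
\]
Part (a) now follows from Theorem~\ref{thm:rec}. In (b), a large enough $c_1$ makes the last term of \eqref{eq:mainloss} at most $\delta N$. Then $\E L\le2\delta N\le(1-\eta)d$, and Markov's inequality gives $\Pr\{L\ge d\}\le1-\eta$.
\end{proof}

\begin{remark}
Suppose that every $n$ rows of $H$ are independent and that $k\le\rho N$ for a fixed $\rho<1$. Then $d\ge(1-\rho)N/2$ as soon as $N\ge2n/(1-\rho)$. Part (b) thus covers every fixed attack percentage below $100\%$ and every fixed label accuracy above $1/2$, however ill-conditioned $H$ is. The attacked nodes may even form a majority that agrees on one false state.
\end{remark}

\section{LIMITING EXAMPLES}\label{sec:limits}
This section shows that the measurements, the prior and the secrecy of its errors are each needed, and that the additive term of the loss cannot be sublinear in $n$. The matrices used arise in \eqref{eq:model} with $T=1$ and $C=H$.

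\subsection{Pruning without the Measurements or without the Prior}
Let all $p_i=p\in(1/2,1)$, and attack each node independently with probability $\rho\in(0,1)$. Given $\hat{\bb q}$, the nodes are safe independently, each with probability at most
\[
\vartheta=\frac{(1-\rho)p}{(1-\rho)p+\rho(1-p)}<1 .
\]
Any set $\sR$ chosen from $H$ and $\hat{\bb q}$ alone therefore satisfies $\Pr\{|\sR|\ge n,\ \mathsf{PPV}=1\}\le\vartheta^n$, whatever $N$ is.

Now remove the prior instead. Guruswami and Raghavendra \cite{gr} proved that, for every fixed small $\epsilon>0$, it is NP-hard to distinguish rational linear systems in which a fraction $1-\epsilon$ of the equations can be satisfied from those in which at most a fraction $\epsilon$ can. Repeating all equations equally often preserves these fractions, so one may assume $N\ge n^2$. Take $\epsilon=1/100$. A rule with $\E L\le N/4$ whenever $k\le N/100$ would, in the first case, return a consistent set of at least $0.49N$ nodes with probability at least $1/2$. So no prior-free polynomial-time rule has this guarantee unless $\mathrm{NP}=\mathrm{RP}$.

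\subsection{Unavoidable Loss}
\begin{proposition}\label{prop:lower}
Let $\gamma\le1/4$ and all $p_i=(1+\gamma)/2$. For every $n$ and every pruning rule, efficient or not, there is an instance with $\kappa\le\sqrt{2(n+1)}$ and
\[
\E L\ge\frac k8+\frac{n}{160\gamma^2}.
\]
\end{proposition}

\begin{proof}
Let $l=\lfloor1/(10\gamma^2)\rfloor\ge1/(20\gamma^2)$. Measure each state coordinate by $2l$ nodes, of which one group of $l$ reports $0$ and the other reports $1$. Draw $\bb x^\star$ uniformly from $\{0,1\}^n$. Then $k=nl$, the bound on $\kappa$ holds, and $\bb y$ does not depend on $\bb x^\star$.

Only the $2l$ labels of a coordinate carry information about it. The relative entropy between their two possible laws is $2l\gamma\log\frac{1+\gamma}{1-\gamma}\le5l\gamma^2\le1/2$. By Pinsker's inequality, every guess of that coordinate is wrong with probability at least $1/4$. A consistent set omits one of the two groups entirely, so it omits the safe group with probability at least $1/4$. Averaged over $\bb x^\star$, this gives $\E L\ge nl/4\ge k/8+n/(160\gamma^2)$. The bound therefore holds for some $\bb x^\star$.
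\end{proof}

Fix $\delta\le1/8$. The additive term in Theorem~\ref{thm:main} is then optimal in $n$ up to logarithmic factors. The additive term in Theorem~\ref{thm:rec}, taken with $\eta=1-1/N$ to bound the expectation, is optimal in both $n$ and $\gamma$ up to the factor $\log(N\kappa)$.

\subsection{An Attacker Who Sees the Prior}
Let $n=1$, let every entry of $H$ be $1$, let $x^\star\in\{0,1\}$, and let all $p_i=p\in(1/2,1)$. Attack each node independently with probability $p$, and choose the values after seeing the labels. An attacked node labeled safe reports $1-x^\star$. An attacked node labeled attacked reports $1-x^\star$ with probability $(1-p)^2/p^2$, and reports $2$ otherwise. The pairs $(y_i,\hat q_i)$ are independent, and for both $a=0$ and $a=1$,
\[
\Pr\{y_i=a,\ \hat q_i=1\}=p(1-p),\qquad\Pr\{y_i=a,\ \hat q_i=0\}=(1-p)^2 .
\]
The law of the data does not depend on $x^\star$, although $d/N\to1-p>0$. So Theorem~\ref{thm:obs}(b) fails for every estimator if the attack values may depend on the realized prior.

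\section{CONCLUSION}\label{sec:concl}
A pruning rule that reads the measurements can turn a weak support prior into an exact one in polynomial time. This holds for noise-free measurements, independent label errors with known rates that the attacker does not see, and an observability margin proportional to the number of nodes. Under these conditions, nearly linearly many nodes suffice, and no RIP or conditioning hypothesis is needed.

The results are theoretical. The constants of the scale-free rule are large, and neither rule has been tested numerically here. We do not know whether a scale-free rule can match the $1/(\delta\gamma^2)$ dependence of Theorem~\ref{thm:rec}, or whether a lower bound on the accuracies can replace their exact values.

\end{document}
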